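# Student's $t$-test for unequally scaled and long-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** By a theorem of Bakirov and Székely, the probability that a self-normalized sum of independent centered Gaussian errors exceeds $a\ge\sqrt3$ is largest when the scales are equal. We strengthen this in two ways. (i) The probability decreases in every ratio of two consecutive ordered scales. For each sample size $n\ge4$ this holds if and only if $a\ge\sqrt3$. In this range we obtain the exact worst-case tail, strictly below Student's, for scale mixtures of Laplace, Student, variance gamma and other generalized hyperbolic laws. (ii) For $a\ge20$ and all $n$, the errors need not be Gaussian scale mixtures. Student's bound holds for independent errors whose densities are log-convex in $x^2$, and for samples from any symmetric unimodal density more stretched than the normal. Without unimodality, no threshold independent of $n$ exists.

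## 1. Introduction

It has long been believed that long tails make the $t$-test conservative. Hotelling [9] and Efron [7] examined the geometry behind this belief. Benjamini [4] proved it for large enough critical values and gave counterexamples for smaller ones. For Gaussian scale mixtures the sharp bound is presented by Székely [12, Theorem 3.1 and Corollary 1] and proved by Bakirov and Székely [2]; see also Bakirov [1]. It underlies the method of Ibragimov and Müller [10] for inference with a few heterogeneous groups. For symmetric unimodal laws at high confidence levels see Basu and DasGupta [3].

Let $X_i=\mu+\xi_i$, $i=1,\dots,n$, with independent symmetric errors $\xi_i$, and let $T_n$ be Student's statistic centered at $\mu$. Write
$$R(z)=\frac{z_1+\dots+z_n}{\sqrt{z_1^2+\dots+z_n^2}},\qquad a^2=\frac{nx^2}{x^2+n-1}.$$
For $x,a>0$ we have, as in [7],
$$P\{|T_n|>x\}=2P\{R(\xi)>a\}.\tag{1.1}$$
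Let $\eta_1,\dots,\eta_n$ be independent with symmetric cdf $F$, and put $P_n^F(a)=P\{R(\eta)>a\}$. For the standard normal cdf $\Phi$, this is Student's tail at $x$. The best critical values for scale mixtures of $F$ are determined by Székely's function
$$1-t^{(F)}_{n-1}(a)=\sup_{\sigma_i\ge0,\ \sigma\ne0}P\{R(\sigma_1\eta_1,\dots,\sigma_n\eta_n)>a\}.\tag{1.2}$$
The theorem of [2, 12] evaluates it for $F=\Phi$. For $a>1$ it equals $\max_{k\le n}P_k^\Phi(a)$, and
$$1-t^{(\Phi)}_{n-1}(a)=P_n^\Phi(a)\qquad\text{for }a\ge\sqrt3.\tag{1.3}$$

The number $\sqrt3$ also appears in the Edgeworth expansion of Hall [8]. If $F$ has a symmetric density and finite kurtosis $\beta_F=E\eta_1^4/(E\eta_1^2)^2$, then, uniformly for bounded $a$,
$$P_n^F(a)=1-\Phi(a)-\frac{\beta_F}{12n}(a^3-3a)\Phi'(a)+o(1/n).\tag{1.4}$$

In Section 2 we keep the threshold $\sqrt3$ and strengthen the conclusion of (1.3). That statement locates a maximum. We show that the rejection probability falls whenever any gap between the ordered log-scales is widened. This evaluates (1.2) for a large family of non-normal $F$.

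In Section 3 we weaken the hypothesis. Student's bound is proved for long-tailed errors that are not Gaussian mixtures, and (1.2) is evaluated for every symmetric log-concave $F$. The threshold there is $a\ge20$.

The range of Section 2 contains Student's two-sided 5% point for all $n\ge4$. The threshold 20 is far beyond practical levels, and we do not claim that it is optimal. Its significance is that it depends neither on $n$ nor on the error laws.

## 2. Gaussian scale mixture errors: ordering the scales

Let $Z_1,\dots,Z_n$ be independent standard normal variables, and put
$$G(\sigma)=P\{R(\sigma_1Z_1,\dots,\sigma_nZ_n)>a\}.$$
This function is symmetric and scale invariant. For $\sigma_1\ge\dots\ge\sigma_n>0$ it is therefore a function of the ratios $\sigma_k/\sigma_{k+1}$, $1\le k<n$. It vanishes when $a\ge\sqrt n$.

**Theorem 2.1.** *Let $n\ge4$. If $\sqrt3\le a<\sqrt n$, then $G$ is strictly decreasing in each ratio $\sigma_k/\sigma_{k+1}$, the other ratios being fixed. If $0<a<\sqrt3$, there are scales at which $G$ is strictly increasing in $\sigma_{n-1}/\sigma_n$.*

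*Proof.* Put $b=a^2<n$. We first derive an integral formula of the kind used in [2].

We have $2G=P\{Z^TMZ>0\}$, where $M=b^{-1}\sigma\sigma^T-\operatorname{diag}(\sigma_i^2)$. This matrix is congruent to $b^{-1}\mathbf1\mathbf1^T-I$. So it has one positive eigenvalue $\nu_0$ and negative eigenvalues $-\nu_1,\dots,-\nu_{n-1}$. Craig's formula [5],
$$P\{Z_1^2>c\}=\frac1\pi\int_1^\infty\frac{e^{-cs/2}}{s\sqrt{s-1}}\,ds\qquad(c\ge0),$$
gives
$$2\pi G=\int_1^\infty\frac{\prod_{j\ge1}(1+s\nu_j/\nu_0)^{-1/2}}{s\sqrt{s-1}}\,ds=\int_{1/\nu_0}^\infty\{-\det(I-uM)\}^{-1/2}\frac{du}u .$$
Set $u=e^t$ and
$$p_i=\frac{u\sigma_i^2}{1+u\sigma_i^2},\qquad y=\sum p_i,\qquad A=\prod(1-p_i)^{1/2}.$$
Then $-\det(I-uM)=A^{-2}(y-b)/b$, so
$$G=\frac a{2\pi}\int_{y>b}\frac{A\,dt}{\sqrt{y-b}}.\tag{2.1}$$

Fix $k$. Put $q_i=p_i/y$, so that $q_1\ge\dots\ge q_n$ and $\sum q_i=1$. Define
$$h=\sum q_i^2,\qquad d=\sum q_i^3-h^2,\qquad \beta=\sum_{j>k}q_j,$$
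$$m=\sum_{i\le k<j}q_iq_j(q_i-q_j),\qquad m_2=\sum_{i\le k<j}q_iq_j(q_i^2-q_j^2).$$
A prime denotes $d/dt$. From $p_i'=p_i(1-p_i)$ we get $y'=y(1-yh)>0$ and $q_i'=yq_i(h-q_i)$. Hence
$$A'=-\tfrac12yA,\qquad h'=-2yd,\qquad\beta'=ym,\qquad m'=y(3hm-2m_2).\tag{2.2}$$
In the range of integration, $1-bh\ge1-yh>0$.

Multiply $\sigma_{k+1}^2,\dots,\sigma_n^2$ by $e^\epsilon$, and let a dot denote $\partial/\partial\epsilon$ at $\epsilon=0$. At fixed $t$ we have $\dot A=-y\beta A/2$ and $\dot y=(y\beta)'$. Put
$$c=\frac{\dot y}{y'}=\beta+\frac{ym}{1-yh}.$$
Take $y\in(b,n)$ as the variable of integration in (2.1). The $\epsilon$-derivative of $A/y'$ at fixed $y$ is $\{\dot A-(cA)'\}/y'$. It is bounded, locally uniformly in $\sigma$, because $c$ and $c'$ are bounded and $A/y'=O(u^{1-n/2})$. We may thus differentiate under the integral sign, and (2.2) gives
$$\frac{2\pi}a\dot G=-\int_{y>b}\left\{ymA+\Big(\frac{ymA}{1-yh}\Big)'\right\}\frac{dt}{\sqrt{y-b}}.$$

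The key step is the following splitting. With $B=mA/(1-bh)$,
$$\frac{ymA}{1-yh}=bB+\frac{(y-b)B}{1-yh}.$$
We integrate only the second term by parts:
$$\int_{y>b}\Big(\frac{(y-b)B}{1-yh}\Big)'\frac{dt}{\sqrt{y-b}}=\frac12\int_{y>b}\frac{yB\,dt}{\sqrt{y-b}}.$$
The boundary term vanishes at $y=b$ and is $O(u^{1-n/2})$ at infinity. Computing $B'$ from (2.2) and collecting terms, we obtain
$$\dot G=\frac a{2\pi}\int_{y>b}\left\{\frac{b-3}2\,m+2b\,(m_2-hm)+\frac{2b^2md}{1-bh}\right\}\frac{yA\,dt}{(1-bh)\sqrt{y-b}}.\tag{2.3}$$

Clearly $m\ge0$, and $d\ge0$ by the Cauchy–Schwarz inequality. Both are positive unless all scales are equal.

For the middle term put $\tau=\sum_{i\le k}q_i^2/\sum_{i\le k}q_i$. Then $\tau\ge q_j$ for $j>k$, so $\tau\ge h$. Also $\sum_{i\le k}q_i^3\ge\tau\sum_{i\le k}q_i^2$ by Cauchy–Schwarz. Therefore
$$m_2=\beta\sum_{i\le k}q_i^3-(1-\beta)\sum_{j>k}q_j^3\ge\tau\Big\{\beta\sum_{i\le k}q_i^2-(1-\beta)\sum_{j>k}q_j^2\Big\}=\tau m\ge hm.$$
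For $b\ge3$ we conclude that $\dot G>0$ unless all scales are equal. Increasing $\epsilon$ lowers $\sigma_k/\sigma_{k+1}$ and fixes the other ratios, so the first assertion follows.

Now let $b<3$. Take $k=n-1$, $\sigma_1=\dots=\sigma_{n-1}=1$ and $\sigma_n^2=\delta\to0$. At fixed $t$,
$$m/\delta\to(1+u)/(n-1)^2,\qquad m_2/m-h\to0,\qquad d\to0.$$
Moreover $m/\delta\le u/b$, $A\le u^{-3/2}$ and $1-bh\ge1-b/3$. The singularity at $y=b$ is uniformly integrable. So (2.3) shows that $\dot G/\delta$ has a negative limit. □

To pass from fixed to random scales we use a lemma that will serve again in Section 3. Let $\varphi$ be a $C^1$ function on $(0,\infty)^n$. A *pair decomposition* of $\varphi$ is a family of bounded functions $D_{ij}=-D_{ji}$ such that, almost everywhere,
$$z_i\partial_i\varphi(z)=\sum_jD_{ij}(z),$$
and $D_{ij}$ changes sign when $z_i$ and $z_j$ are interchanged.

**Lemma 2.2.** *Let $(D_{ij})$ be a pair decomposition of $\varphi$. Let $Y_1,\dots,Y_n$ be independent positive variables with densities $f_i$, and let $\gamma_i$ be bounded functions. Suppose that for $i\ne j$ and $x>y>0$,*
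$$\Delta_{ij}(x,y):=E\{D_{ij}(Y)\mid Y_i=x,\ Y_j=y\}\le0,\tag{2.4}$$
$$\{\gamma_i(x)-\gamma_j(y)\}f_i(x)f_j(y)+\{\gamma_j(x)-\gamma_i(y)\}f_j(x)f_i(y)\ge0.\tag{2.5}$$
*Then $\sum_iE\{\gamma_i(Y_i)Y_i\partial_i\varphi(Y)\}\le0$.*

*Proof.* The sum equals $\sum_{i<j}E[\{\gamma_i(Y_i)-\gamma_j(Y_j)\}\Delta_{ij}(Y_i,Y_j)]$. Since $\Delta_{ij}(y,x)=-\Delta_{ij}(x,y)$, each term is the integral over $x>y$ of the product of the left sides of (2.4) and (2.5). □

**Corollary 1.** *Let $F$ be the cdf of $\zeta Z$, where $\zeta>0$ is independent of the standard normal $Z$ and $\log\zeta$ has a log-concave density. Then for all $n$ and all $a\ge\sqrt3$,*
$$1-t_{n-1}^{(F)}(a)=P_n^F(a).\tag{2.6}$$
*This is strictly less than $P_n^\Phi(a)$ when $\sqrt3\le a<\sqrt n$. If $E\zeta^4<\infty$ and $0<a<\sqrt3$, then (2.6) fails for all large $n$.*

*Proof.* The functions
$$z_i\partial_iG(z)=E[(Z_i^2-1)1\{R(z_1Z_1,\dots,z_nZ_n)>a\}]$$
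are bounded and continuous. Their sum is zero by scale invariance. When $z_j$ is the next coordinate below $z_i$ in order of size, set
$$D_{ij}=-D_{ji}=\sum_{l:\,z_l\ge z_i}z_l\partial_lG.$$
Set $D_{ij}=0$ for all other pairs. This is a pair decomposition of $G$, and (2.4) holds by Theorem 2.1.

For positive $\sigma_i$ and $0\le t\le1$, take $Y_i=\sigma_i^t\zeta_i$ and $\gamma_i=\log\sigma_i$. If $\sigma_i\ge\sigma_j$ and $x>y$, log-concavity gives $f_i(x)f_j(y)\ge f_j(x)f_i(y)$. This yields (2.5). By Lemma 2.2, $EG(Y)$ is nonincreasing in $t$. Comparing $t=1$ with $t=0$ proves (2.6), since zero scales follow by continuity.

The strict inequality is $EG(\zeta_1,\dots,\zeta_n)<G(1,\dots,1)$, which follows from Theorem 2.1. Finally, for $a<\sqrt3$, (1.4) gives some $k$ with $P_k^F(a)>1-\Phi(a)=\lim_nP_n^F(a)$. The value $P_k^F(a)$ is attained in (1.2) by setting $n-k$ scales to zero. □

**Remark 1.** Corollary 1 applies whenever $\log\zeta^2$ has density proportional to $\exp(\nu t-c_1e^t-c_2e^{-t})$ with $c_1,c_2\ge0$. This covers the Laplace, Student, Cauchy, variance gamma and all other symmetric generalized hyperbolic laws.

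The scale mixtures of the Laplace law include all symmetric densities that are completely monotone on $(0,\infty)$. For this class take $n=4$ and $x=3$, so that $a=\sqrt3$. For Laplace errors the vector $(|\eta_i|/\sum_j|\eta_j|)_i$ is uniform on a regular tetrahedron. The event $R>\sqrt3$ means that all signs are positive and this vector lies in the inscribed ball. So the exact two-sided size over the whole class is $\pi/(48\sqrt3)\approx0.0378$, while (1.3) gives the bound $0.0577$.

**Remark 2.** Theorem 2.1 also compares two mixtures with each other. Let the positive scales $s_i$ have any joint law, independent of the $Z_i$, and let $g(s)/s$ be positive and nondecreasing. Applying $g$ does not lower any ratio of consecutive ordered scales. For $a\ge\sqrt3$, the errors $g(s_i)Z_i$ therefore reject at most as often as the errors $s_iZ_i$.

## 3. Long-tailed errors: scale mixtures of uniform variables

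By Khinchin's theorem, the symmetric unimodal laws are the scale mixtures of the uniform law on $[-1,1]$. For a symmetric cdf $F$ with a density, let $Q_F$ be the quantile function of $|\eta_1|$. We call $H$ *more stretched* than $F$ if $Q_H/Q_F$ is nondecreasing. This is the classical star ordering; for its use with the $t$-test see [4].

**Theorem 3.1.** *Let $n\ge2$ and $a\ge20$.*

(i) *If the errors are independent with densities $g_i(x^2)$, where each $g_i$ is positive and log-convex on $(0,\infty)$, then $P\{R(\xi)>a\}\le P_n^\Phi(a)$.*

(ii) *If $F$ and $H$ have symmetric unimodal densities and $H$ is more stretched than $F$, then $P_n^H(a)\le P_n^F(a)$.*

(iii) *If $F$ has a symmetric unimodal density $f$ and $f(e^t)$ is log-concave in $t$, then $1-t^{(F)}_{n-1}(a)=P_n^F(a)$. This covers every symmetric log-concave density.*

For Gaussian scale mixtures $g_i$ is completely monotone, and (i) retains only log-convexity. Huber's density, normal in the middle with exponential tails, satisfies (i). It is not a Gaussian scale mixture, since it is not analytic on $(0,\infty)$.

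The proof reduces the problem to sums of independent variables $w(Y_i)$, where
$$w(y)=y-y^2/2.$$
The tail events of such sums are balls, as in [12, Theorem 2.1]. We study them by exponential tilting, in three lemmas.

Let $Y$ be uniform on $[-\sigma,\sigma]$, let $\lambda>0$, and put $M(\lambda)=Ee^{\lambda w(Y)}$. Tilt the law of $Y$ by $e^{\lambda w(Y)}/M(\lambda)$. Let $v$ and $\psi$ be the variance and characteristic function of $\lambda w(Y)$ under the tilted law. Let $\ell$ be the length of its range, and put $\kappa=\min(1,\ell^2/9)$.

**Lemma 3.2.** *For all real $\omega$:*

(a) $|\psi(\omega)|^2\le1-v\omega^2/(1+\omega^2)$;

(b) $\kappa/9\le v\le\kappa$;

(c) $|\psi(\omega)|\le(1+\kappa\omega^2/432)^{-1/4}$;

(d) $M(\lambda+\frac14)\le e^{\kappa/8}M(\lambda)$.

*Proof.* Put $\mathcal E=\lambda\{\max_{[-\sigma,\sigma]}w-w(Y)\}$ and $c=\lambda(1-\sigma)^2/2$. The tilted density of $\mathcal E$ on $(0,\ell)$ is proportional to $e^{-t}g(t)$, where
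$$g(t)=(t+c)^{-1/2}\quad(\sigma\le1),\qquad g(t)=t^{-1/2}(1+1_{\{t<c\}})\quad(\sigma>1).$$
Extend $g$ by zero beyond $\ell$. It is nonincreasing, so $\mathcal E$ has the law of $UK$, where $U$ is uniform on $(0,1)$ and $K\in[0,\ell]$ is independent of $U$.

(a) Let $D$ be the distance between two independent copies of $\mathcal E$. Its density is proportional to $e^{-t}\int_0^\infty e^{-2s}g(s)g(s+t)\,ds$. The integral is nonincreasing in $t$, so the density is a positive mixture of the functions $e^{-t}1_{(0,l)}(t)$. For each $l$,
$$\int_0^l\Big\{1-\cos\omega t-\frac{\omega^2t^2}{2(1+\omega^2)}\Big\}e^{-t}dt=\frac{e^{-l}}{1+\omega^2}\Big\{\omega^2l-\omega\sin\omega l+\frac{\omega^2l^2}2-1+\cos\omega l\Big\}\ge0.$$
Since $E\cos\omega D=|\psi(\omega)|^2$ and $ED^2=2v$, (a) follows.

(b) Letting $\omega\to\infty$ in (a) gives $v\le1$. Also $v\le\ell\,EK/3-(EK)^2/4\le\ell^2/9$.

For the lower bound, let $\mathcal E_0$ have density proportional to $t^{-1/2}e^{-t}$ on $(0,\ell)$. We have
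$$I:=\int_0^3t^{-1/2}e^{-t}dt\ge\sqrt\pi-e^{-3}/\sqrt3>1.74.$$
At $\ell=3$, integration by parts gives $E\mathcal E_0^2=\frac34-\frac92\sqrt3\,e^{-3}/I>\frac12$. As $\ell$ grows, $\mathcal E_0$ increases stochastically and $\mathcal E_0/\ell$ decreases stochastically. Hence $E\mathcal E_0^2\ge\kappa/2$ for every $\ell$.

If $\sigma\le1$, the density ratio of $\mathcal E$ to $\mathcal E_0$ is nondecreasing, so $E\mathcal E^2\ge\kappa/2$. The representation $UK$ gives $(E\mathcal E)^2\le\frac34E\mathcal E^2$. Thus $v\ge\kappa/8$.

If $\sigma>1$, the density ratio lies in $[\frac12,2]$, so $E\mathcal E^2\ge\kappa/4$. Now $\sqrt{\mathcal E}$ also has a nonincreasing density, and its Khinchin representation gives $(E\mathcal E)^2\le\frac59E\mathcal E^2$. Thus $v\ge\kappa/9$.

(c) The normalizing integral of $\mathcal E_0$ is at least $I\kappa^{1/4}$. So in both cases
$$P\{\mathcal E\le t\}\le2P\{\mathcal E_0\le t\}\le\frac{4\sqrt t}{I\kappa^{1/4}}\le\Big(\frac{6t}{\sqrt\kappa}\Big)^{1/2}.$$
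Thus $\mathcal E$ is stochastically larger than $\sqrt\kappa\,U^2/6$. Using $|\sin s/s|\le(1+s^2/3)^{-1/2}$, we get
$$|\psi(\omega)|\le E\Big(1+\frac{\omega^2K^2}{12}\Big)^{-1/2}=E\Big(1+\frac{\omega^2\mathcal E^2}{12}\Big)^{-3/2}\le\int_0^1\Big(1+\frac{\kappa\omega^2u^4}{432}\Big)^{-5/4}du.$$
The last integral equals $(1+\kappa\omega^2/432)^{-1/4}$.

(d) Let $E_s$ denote expectation under the tilt with parameter $s>0$. Then
$$0\le E_sY=E_s\{|Y|\tanh(s|Y|)\}\le sE_sY^2.$$
Removing the factor $e^{-sY^2/2}$ from the tilt makes $|Y|$ stochastically larger. So $E_sY\le\sigma\coth(s\sigma)-1/s\le s\sigma^2/3$, and
$$(\log M)'(s)=E_sw(Y)\le\Big(1-\frac1{2s}\Big)E_sY\le\frac{\sigma^2}3\Big(s-\frac12\Big)_+.$$
One checks that $\int_\lambda^{\lambda+1/4}(s-\frac12)_+ds\le\lambda^2/6$. Also $\ell\ge\lambda\{w(\sigma)-w(-\sigma)\}=2\lambda\sigma$. Hence the increment of $\log M$ is at most $\ell^2/72$. It is also at most $1/8$, because $w\le\frac12$. □

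**Lemma 3.3.** *Let $Y_1,\dots,Y_k$ be independent and uniform on symmetric intervals. Put $W=\sum w(Y_i)$ and $L(b)=P\{W>b\}$. On $(199,\infty)$, $L$ is of class $C^5$ and $L^{(5)}\le0$.*

*Proof.* Since $W\le k/2$, we may assume $k>398$. Then $L\in C^5(\mathbb R)$, by Lemma 3.2(c) and Fourier inversion. Fix $b>199$. If $L(b)=0$, then $L$ vanishes on $[b,\infty)$ and there is nothing to prove.

Otherwise note that $L$ is log-concave. Indeed $w$ is concave, and marginals of log-concave functions are log-concave (Prékopa [11]). As $L(b)<1$, the number $\lambda=-L'(b)/L(b)$ is positive.

Apply Lemma 3.2 to each $Y_i$ with this $\lambda$. Write $v=\sum v_i$, $N=\sum\kappa_i$, $M=\prod M_i$ and $\psi=\prod\psi_i$. The function
$$p(s)=e^sL(s/\lambda)/M(\lambda)$$
is the density of the tilted $\lambda W$ minus an independent standard exponential variable. Its variance is $v+1$. By the choice of $\lambda$, its maximum is at $s_0=\lambda b$. Among densities with a given maximum the uniform has the least variance, so
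$$p'(s_0)=0,\qquad p(s_0)\ge\{12(v+1)\}^{-1/2}.\tag{3.1}$$

On the other hand, Markov's inequality and (d) give
$$p(s_0)\le e^{-b/4}M(\lambda+\tfrac14)/M(\lambda)\le e^{-b/4+N/8}.$$
Since $v\le N$, it follows that $199<N/2+2\log\{12(N+1)\}$. Thus $N>360$, and $v>40$ by (b).

The sign of $-L^{(5)}(b)$ is that of $(1-d/ds)^5p(s_0)$. We have
$$|(1+i\omega)^5-1-5i\omega|^2=\omega^4(100+5\omega^4+\omega^6)\le(1+\omega^2)(10\omega^2+\omega^4)^2.$$
The Fourier transform of $p$ has modulus $|\psi(\omega)|/\sqrt{1+\omega^2}$. Fourier inversion and $p'(s_0)=0$ therefore give
$$\big|(1-d/ds)^5p(s_0)-p(s_0)\big|\le\frac1\pi\int_0^\infty(10\omega^2+\omega^4)|\psi(\omega)|\,d\omega.\tag{3.2}$$

By (a), (c) and the inequality $1+\kappa s\ge(1+s)^\kappa$,
$$|\psi(\omega)|\le\min\Big\{\exp\Big(-\frac{v\omega^2}{2(1+\omega^2)}\Big),\ \Big(1+\frac{\omega^2}{432}\Big)^{-N/4}\Big\}.$$
We bound $\sqrt v$ times the integral in (3.2) on four intervals. The first three bounds decrease in $v$ and are evaluated at $v=40$. In the last we use $\sqrt v\le\sqrt N$; the result decreases in $N$ and is evaluated at $N=360$.

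| Interval | Bound on the integrand | Contribution, times $\sqrt v$ |
|---|---|---|
| $[0,\frac12]$ | $10.25\,\omega^2e^{-2v\omega^2/5}$ | $10.25\sqrt\pi/(160\cdot0.4^{3/2})<0.45$ |
| $[\frac12,2]$ | $14\,\omega^2e^{-v\omega/5}$ | $14\sqrt{40}\,e^{-4}\cdot13/256<0.09$ |
| $[2,12]$ | $(10\omega^2+\omega^4)e^{-2v/5}$ | $55527\sqrt{40}\,e^{-16}<0.04$ |
| $[12,\infty)$ | $2\omega^4(432/\omega^2)^3(3/4)^{N/4-3}$ | $\sqrt{360}\,(3/4)^{87}\,432^3/6<0.01$ |

So the right side of (3.2) is less than $0.59/(\pi\sqrt v)$. By (3.1), $p(s_0)>0.89/(\pi\sqrt v)$. Hence $(1-d/ds)^5p(s_0)>0$. □

Below, the $\varepsilon_i$ are independent fair signs, independent of all other variables.

**Lemma 3.4.** *Let $a>20$, and let $\xi_3,\dots,\xi_n$ be independent, symmetric and unimodal. On each arc $x^2+y^2=r^2$, $x,y>0$, the probability*
$$P\{R(\varepsilon_1x,\varepsilon_2y,\xi_3,\dots,\xi_n)>a\}$$
*is a nondecreasing function of $xy$.*

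*Proof.* By Khinchin's theorem we may take the $\xi_i$ uniform, omitting those of scale zero. For $q>0$,
$$1\{s>a\sqrt q\}=\frac a\pi\int_0^\infty(2\theta s-\theta^2q-a^2)_+^{-1/2}\frac{d\theta}\theta,$$
where the integrand is zero when the bracket is not positive. Indeed, if $s>a\sqrt q$, the bracket has positive roots $\theta_\pm$, and the integral is $\pi/\sqrt{q\theta_+\theta_-}=\pi/a$.

Put
$$J_\theta(b)=E\Big\{\sum_{i\ge3}w(\theta\xi_i)-b\Big\}_+^{-1/2},\qquad c_\theta=\frac{a^2+\theta^2r^2}2.$$
By Tonelli's theorem, the probability in the lemma equals
$$\frac a{\pi\sqrt2}\int_0^\infty EJ_\theta\big(c_\theta-\theta(\varepsilon_1x+\varepsilon_2y)\big)\frac{d\theta}\theta.\tag{3.3}$$
The argument of $J_\theta$ is at least $c_\theta-\sqrt2\,\theta r\ge a^2/2-1>199$. In the notation of Lemma 3.3, $J_\theta(b)=-\int_0^\infty L'(b+t)t^{-1/2}dt$. So $J_\theta''$ is convex on $(199,\infty)$.

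We finish with an argument of Eaton [6]. For $0\le s\le2r^2$ put $j(s)=J_\theta(c_\theta+\theta\sqrt s)+J_\theta(c_\theta-\theta\sqrt s)$. Then
$$j'(s)=\frac{\theta^2}2\int_{-1}^1J_\theta''(c_\theta+\theta t\sqrt s)\,dt$$
is nondecreasing, so $j$ is convex. The expectation in (3.3) is $\{j(r^2+2xy)+j(r^2-2xy)\}/4$, which is therefore nondecreasing in $xy$. □

*Proof of Theorem 3.1.* The indicator of $(a,\infty)$ is a pointwise limit of smooth nondecreasing functions $\chi:\mathbb R\to[0,1]$ that vanish on $(-\infty,20]$. So it suffices to prove the corresponding inequalities for $E\chi(R)$.

Put $\varphi(z)=E\chi\{R(\varepsilon_1z_1,\dots,\varepsilon_nz_n)\}$. This function is symmetric, smooth away from the origin, and homogeneous of degree zero. By Euler's relation,
$$D_{ij}(z)=\frac{z_iz_j}{|z|^2}(z_j\partial_i-z_i\partial_j)\varphi(z)$$
is a pair decomposition of $\varphi$.

We claim that (2.4) holds whenever the $Y_l$ have nonincreasing densities on $(0,\infty)$. For $z_i>z_j$, the vector field $z_j\partial_i-z_i\partial_j$ preserves $z_i^2+z_j^2$ and decreases $z_iz_j$. By Lemma 3.4, the average of $(z_j\partial_i-z_i\partial_j)\varphi$ over the other coordinates is nonpositive. Now write $|z|^{-2}=\int_0^\infty\prod_le^{-sz_l^2}\,ds$. A nonincreasing density stays nonincreasing when multiplied by $e^{-sz_l^2}$, so the same conclusion holds for each $s$. This proves the claim.

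It remains to choose a path and verify (2.5) in each part.

(iii) Take $Y_i=\sigma_i^t|\eta_i|$ and $\gamma_i=\log\sigma_i$. The density $2e^sf(e^s)$ of $\log|\eta_i|$ is log-concave, so the argument of Corollary 1 applies with $\varphi$ in place of $G$.

(ii) Unimodality means that $Q_F$ and $Q_H$ are convex and vanish at $0+$. The same holds for $Q_t=(1-t)Q_F+tQ_H$. Let $Y_i=Q_t(U_i)$, with $U_i$ independent and uniform on $(0,1)$. These variables have a common nonincreasing density. For $0<t<1$,
$$\frac{\partial_tQ_t}{Q_t}=\frac{Q_H/Q_F-1}{1-t+tQ_H/Q_F}$$
is bounded and nondecreasing. So $\partial_tY_i=\gamma(Y_i)Y_i$ for one bounded nondecreasing $\gamma$, and (2.5) holds. By Lemma 2.2, $E\varphi(Y)$ is nonincreasing in $t$.

(i) We add Gaussian noise, replacing $\xi_i$ by $\xi_i+\sqrt tZ_i$. First we show that this preserves the hypothesis. Put
$$h_0(s)=g_i(s)e^{-s/(2t)},\qquad h_1(s)=\int_s^\infty h_0,\qquad h_2(s)=\int_0^\infty u\,h_0(s+u)\,du,$$
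$$c_k=\frac1{\Gamma(k+\frac12)}\int_0^\infty s^{k-1/2}h_0(s)\,ds.$$
Expanding the hyperbolic cosine in the convolution integral shows that the new density is
$$f_i(x)=C_t\,e^{-x^2/(2t)}\,S\big(x^2/(4t^2)\big),\qquad S(u)=\sum_{k\ge0}c_ku^k/k!.$$
As a mixture of log-convex functions, $h_2$ is log-convex. Hence $h_1^2\le h_0h_2$. Replacing $h_0$ by $h_j$ in the definition of $c_k$ gives $c_{k+j}$, so Cauchy–Schwarz yields $c_{k+1}^2\le c_kc_{k+2}$. A second application yields $S'^2\le SS''$.

Thus $f_i(x)=\tilde g_i(x^2)$ with $\tilde g_i$ log-convex. Since $\tilde g_i$ is convex and $f_i$ is integrable, $\tilde g_i$ is nonincreasing.

Let $Y_i=|\xi_i+\sqrt tZ_i|$ and $\gamma_i(x)=f_i'(x)/\{xf_i(x)\}$. The formula for $f_i$ shows that $-1/t\le\gamma_i\le0$. For $c>0$, the function
$$s\mapsto\tilde g_i(c+s)\tilde g_j(c-s)+\tilde g_j(c+s)\tilde g_i(c-s)$$
is even and convex on $(-c,c)$. Its derivative is therefore nonnegative for $s>0$. With $x^2=c+s$ and $y^2=c-s$, this is (2.5).

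The heat equation, integration by parts and Lemma 2.2 now give
$$\frac d{dt}E\varphi(\xi+\sqrt tZ)=-\frac12\sum_iE\{\gamma_i(Y_i)Y_i\partial_i\varphi(Y)\}\ge0.$$
The integration by parts is valid because $\varphi$ is bounded, $|\nabla\varphi(z)|\le C/|z|$ and $n\ge2$. The expectation tends to $E\varphi(\xi)$ as $t\to0$. By homogeneity it tends to $E\varphi(Z)$ as $t\to\infty$. This proves (i). □

For a fixed error law and large samples, the threshold comes down to $\sqrt3$.

**Corollary 2.** *Let $H$ be non-normal and more stretched than $\Phi$, with a symmetric unimodal density and a finite fourth moment. For each $\delta>0$ there is an $n_0$ such that $P_n^H(a)\le P_n^\Phi(a)$ for all $n\ge n_0$ and all $a\ge\sqrt3+\delta$.*

*Proof.* Scale $H$ to have variance one. Then $Q_H^2-Q_\Phi^2$ has integral zero and changes sign once, from negative to positive. Multiplying it by the strictly increasing function $Q_H^2+Q_\Phi^2$ and integrating gives $\beta_H>3$. Use (1.4) for $\sqrt3+\delta\le a\le20$, and Theorem 3.1(ii) for $a\ge20$. □

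Finally, unimodality cannot be dropped from Theorem 3.1(ii), however large the threshold.

**Proposition 3.5.** *For every $a>0$ there are a sample size $n$ and a symmetric law $H$ with a density, more stretched than $\Phi$, such that $P_n^H(a)>P_n^\Phi(a)$.*

*Proof.* Put $r_k=P\{\varepsilon_1+\dots+\varepsilon_k>a\sqrt k\}$ and $r_0=0$. Let $a\sqrt k+d_k$ be the least integer above $a\sqrt k$ with the parity of $k$. The de Moivre–Laplace formula with continuity correction gives
$$r_k=1-\Phi(a)+\Phi'(a)(1-d_k)/\sqrt k+O(1/k).$$
Let $N$ be Poisson with mean $\nu$, and let $\nu\to\infty$ with $a\sqrt\nu\equiv c\pmod1$. Then $a\sqrt N-a\sqrt\nu$ and the parity of $N$ converge jointly to $aZ/2$ and an independent fair bit. Hence
$$\sqrt\nu\,\{Er_N-1+\Phi(a)\}\to\Phi'(a)\,E\{\operatorname{frac}(c+aZ/2)-\tfrac12\}.$$
As a periodic function of $c$, the limit has mean zero and a nonzero first Fourier coefficient. It is therefore positive for some $c$. So we can fix $\nu$ with $Er_N>1-\Phi(a)$.

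For $n>\nu$, choose $z_n$ with $P\{|Z|>z_n\}=\nu/n$. Let $H_n$ be the law of the variable equal to $Z$ when $|Z|\le z_n$ and to $nZ$ otherwise. It is more stretched than $\Phi$.

In a sample of size $n$ from $H_n$, the number of enlarged errors converges in law to $N$. Each has absolute value $nz_n(1+o_P(1))$. The other errors contribute $O_P(\sqrt n)$ to both the sum and the norm. Therefore
$$\liminf_nP_n^{H_n}(a)\ge Er_N>1-\Phi(a)=\lim_nP_n^\Phi(a).\qquad\square$$

**Remark 3.** By (1.4) applied to the Laplace law, the best threshold in each part of Theorem 3.1 is at least $\sqrt3$. We have not determined where in $[\sqrt3,20]$ it lies.
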